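# The Absorption Laws of Path Abstraction for DTMC Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces the paths of a discrete-time Markov chain (DTMC) through a set of states by direct transitions. Hartmanns and Modderman proved that it is monotonically absorbing: abstracting over subsets of $K$ and then over $K$ equals abstracting over $K$ alone. We strengthen this theorem to an exact criterion. A sequence of abstractions, which need not contain $K$, has the effect of $K$ on all substochastic DTMCs if and only if it passes a polynomial-time test on digraphs. For $2\le k\le n=|K|$, the shortest such sequence of sets with at most $k$ states has length $\Theta(n^2/k^2)$, and for $k=2$ its length is exactly $\lceil 3n^2/4\rceil-n$. We also determine the complexity of arbitrary laws. Deciding whether two sequences agree on all substochastic DTMCs, up to unreachable states, is polynomial-time equivalent to arithmetic circuit identity testing, even if they differ by the deletion of one set. All these laws carry over to Markov reward models.

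## 1 Introduction

This paper asks when two ways of splitting a reachability computation on a DTMC give the same result. The individual steps are *path abstractions* [1]. Abstracting a DTMC $M$ over a set $A$ of states yields a DTMC $M-A$ in which every visit to $A$ takes a single transition. If $K$ is the set of non-absorbing states, then the reachability probabilities of $M$ can be read off $M-K$. Abstractions over smaller sets are cheaper, and they expose the sets of paths needed in counterexample refinement.

Hartmanns and Modderman [7] proved that
$$M-(S_1,\dots,S_t,K)=M-K\qquad\text{whenever } S_1,\dots,S_t\subseteq K .$$
They later extended this *monotonic absorption* law to Markov reward models [8] and verified it in Isabelle/HOL [9]. The law gives a sufficient condition, and its left-hand side still ends with the global step $K$. It leaves open when that step can be dropped, how many small steps can replace it, and which other laws hold.

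*Our contribution.* In Sec. 3.1, we characterize the sequences $\sigma$ with $M-\sigma=M-K$ for all $M$ by a polynomial-time test. The test has a version for a single chain, which is exact if all sets lie in $K$ or their union with $K$ is transient. In Sec. 3.2, we replace $K$ by an arbitrary second sequence and compare the results up to unreachable states. We prove that this problem is equivalent to arithmetic circuit identity testing. Thus one randomized polynomial-time algorithm decides all laws, while a deterministic one would imply new circuit lower bounds. In Sec. 4, we show that exactly $\lceil 3n^2/4\rceil-n$ abstractions over pairs are needed to replace one over $n\ge2$ states on all chains, and we find the order of growth for larger sets. We also show that sequences in $K$ that keep treating every remaining transition inside $K$ approximate reachability probabilities doubly exponentially fast.

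*Related approaches.* Path abstraction is due to Ábrahám et al. [1], and our proofs use the absorption theorem of [7]. It is noted in [8, Remark 2] that isolated states can be left out of the final set. The sequences of Sec. 4 need no state to become isolated. They are related to state elimination [4], which is Gaussian elimination on the transition matrix, and their optimality rests on the degree count behind Mantel's theorem [12]. Our hardness proof borrows the push operation of local PageRank algorithms [3]. It also borrows the idea of evaluating circuits by procedure calls from hierarchical Markov chains [6]. The new difficulty is that a law must hold for all transition probabilities, so the reduction cannot choose them. The transfer to rewards uses the expectation semiring [5], and the convergence bound generalizes the analysis of pointer jumping [13].

## 2 Background

Let $S$ be a finite nonempty set of states and $[n]=\{1,\dots,n\}$. For a matrix $T$ indexed by $S$, we write $T(A,B)$ for a submatrix and $T(A)$ for $T(A,A)$. The matrix $T|_A$ is $T$ with all entries outside $A\times A$ set to zero. The identity matrix is $\mathbf 1$, and $\delta_u$ is its row $u$.

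### 2.1 Discrete-Time Markov Chains and Path Abstraction

As in [7], a DTMC $M=(T,a)$ consists of a *substochastic* matrix $T$ and an initial state $a$. A *transition* is a pair $(u,v)$ with $T(u,v)>0$. It is *inside* $A$ if $u,v\in A$. The transitions form the *digraph* of $T$. The probability $\mathbf P(x)$ of a word $x\in S^+$ is the product of the entries of $T$ along $x$. For a prefix-free set of words, $\mathbf P$ denotes the sum of their probabilities.

A set $U$ is *transient* if $\mathbf 1-T(U)$ is invertible. For stochastic $T$, this means that $U$ contains no bottom strongly connected component.

**Definition 1.** For $A\subseteq S$, let
$$T\langle A\rangle=\sum_{j\ge0}(T|_A)^j\,(T-T|_A).\tag{1}$$
The *interior* $A_0^M$ consists of the states of $A\setminus\{a\}$ with no incoming transition from $S\setminus A$. The **path abstraction** $M-A$ has initial state $a$, and its matrix is $T\langle A\rangle$ with the rows in $A_0^M$ *cleared*, that is, set to zero.

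This is [7, Def. 6] in matrix form. The entry $T\langle A\rangle(u,v)$ is $T(u,v)$ if $u\notin A$, zero if $u,v\in A$, and $\mathbf P(uA^*v)$ otherwise. For a sequence $\sigma=(S_1,\dots,S_t)$, we form $M-\sigma$ and $T\langle\sigma\rangle$ from left to right. We write $T_i=T\langle S_1,\dots,S_i\rangle$, with $T_0=T$.

**Theorem 1** ([7, Thm. 3 and Cor. 1]). *If all sets of $\sigma$ are subsets of $K$, then $M-(\sigma,K)=M-K$.*

The same hypothesis gives $T\langle\sigma,K\rangle=T\langle K\rangle$. To see this, add a fresh initial state with transitions to all states, so that no state is ever interior.

### 2.2 Arithmetic Circuits

The problem ACIT asks whether a division-free arithmetic circuit over $\mathbb Z$ computes the zero polynomial. Its special case EquSLP asks whether a circuit with operations $+,-,\times$ and inputs $0,1$ computes $0$. We use three known facts.

- ACIT and EquSLP are polynomial-time equivalent [2].
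- ACIT is in coRP [10].
- If ACIT is in P, then NEXP $\not\subseteq$ P/poly or the permanent has no arithmetic circuits of polynomial size [11].

## 3 Laws of Path Abstraction

We begin with some facts that are immediate from the entries of $T\langle A\rangle$. We use them throughout.

**Lemma 1.** *Let $A\subseteq S$.*

1. *The digraph of $T\langle A\rangle$ is a monotone function of the digraph of $T$, computable in time $O(|S|^3)$.*
2. *$T\langle A\rangle$ has no transition inside $A$. All other transitions of $T$ remain transitions.*
3. *If $(u,v)$ and $(v,w)$ are transitions of $T$ with $u,v\in A$ and $w\notin A$, then $(u,w)$ is a transition of $T\langle A\rangle$.*
4. *A row with no transition inside $A$ is unchanged. If no state of $A$ has a transition to $w$, this remains so.*

Contrary to a remark in [7, Sec. 3.1], part 3 can increase the number of transitions. If three non-interior states of $A$ lead to a fourth, interior one, which leads to three states outside $A$, then six transitions become nine.

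Clearing affects only unreachable states:

**Lemma 2.** *Let $D$ be the set of states cleared while computing $M-\sigma$. Then $a\notin D$, and the matrix of $M-\sigma$ is $T\langle\sigma\rangle$ with the rows in $D$ cleared. It has no transition into $D$.*

**Definition 2.** We write $\sigma\equiv\tau$, and call this a **law**, if for every DTMC $M$ on $S$ the chains $M-\sigma$ and $M-\tau$ give the same probability to every path from the initial state.

Let $X$ be an $S\times S$ matrix of distinct commuting variables. Then (1) defines $X\langle\sigma\rangle$ as a matrix of formal power series.

**Lemma 3.** *The following are equivalent: (i) $\sigma\equiv\tau$; (ii) $T\langle\sigma\rangle=T\langle\tau\rangle$ for all substochastic $T$; (iii) $X\langle\sigma\rangle=X\langle\tau\rangle$.*

*Proof (sketch).* Lemma 2 follows by induction on $\sigma$. Lemma 3 follows from it and the uniqueness of power series expansions. See App. A.

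### 3.1 Exact Absorption

For $K\subseteq S$ and $\sigma=(S_1,\dots,S_t)$, consider the following conditions.

- **(A1)** For every $i\in[t]$, each transition of $T_{i-1}$ inside $S_i$ is inside $K$.
- **(A2)** $T_t$ has no transition inside $K$.

By Lemma 1, they depend only on the digraph of $T$ and can be checked in polynomial time.

**Theorem 2.** *Let $K\subseteq S$ and $\sigma=(S_1,\dots,S_t)$.*

1. *If (A1) and (A2) hold for $T$, then $T\langle\sigma\rangle=T\langle K\rangle$.*
2. *The converse holds if all $S_i\subseteq K$, or if $K\cup S_1\cup\dots\cup S_t$ is transient for $T$.*
3. *The following are equivalent:*
   - *(i) $M-\sigma=M-K$ for every DTMC $M$ on $S$;*
   - *(ii) $\sigma\equiv(K)$;*
   - *(iii) all $S_i\subseteq K$, and (A2) holds for the complete digraph on $S$ with self-loops.*

*Proof (sketch).* Part 1 follows from Theorem 1. For part 2, we write each step as multiplication of $\mathbf 1-T$ by a nonnegative matrix and compare the products. For part 3, we also track the cleared states. See App. A.

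Theorem 1 is the case of part 3 in which $\sigma$ ends with $K$.

*Example 1.* Let $K=\{1,2,3\}$ and start from the complete digraph. The successors within $K$ evolve as follows.

| after abstracting over | of 1 | of 2 | of 3 |
|---|---|---|---|
| $\{1,2\}$ | 3 | 3 | 1, 2, 3 |
| then $\{1,3\}$ | 2 | 3 | 2 |
| then $\{2,3\}$ | 2 | none | none |
| then $\{1,2\}$ | none | none | none |

So these four steps turn every $M$ into $M-K$.

*Example 2.* Part 2 needs a hypothesis. Let $s\to u$, $u\to v$ and $v\to u$ have probability $1$. Then $T\langle\{s,u\},\{s,v\}\rangle=T=T\langle\varnothing\rangle$, although (A1) fails for $K=\varnothing$.

### 3.2 Arbitrary Laws

Theorem 2 decides all laws with a single set on one side. With sequences on both sides, even absorption of one step is as hard as identity testing.

**Theorem 3.** *Given $S$, $\sigma$ and $\tau$, deciding whether $\sigma\equiv\tau$ is polynomial-time equivalent to ACIT. In particular, it is in coRP. The problem remains ACIT-hard if $\tau$ is obtained from $\sigma$ by deleting one set. For such pairs, it is also ACIT-hard to decide whether $T\langle\sigma\rangle=T\langle\tau\rangle$ for the single matrix with all entries $1/|S|$.*

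*Proof (sketch).* The series $X\langle\sigma\rangle$ are rational and have small circuits, which gives the reduction to ACIT. Conversely, we represent each value of a circuit as the ratio of two path probabilities. Both contain the same unknown factor, which therefore cancels. The deleted step decides which of the two final probabilities enters the result. See App. B.

The proofs in [7] rest on the word operation $-A$, which shortens each maximal factor in $A^+$ to its first letter. Some laws have no counterpart for this operation.

*Example 3.* Start with $(\{s,x,y\},\{s,v\},\{s,x,y\})$ and call the resulting matrix $Q$. Among these four states, only the transitions $s\to v$, $v\leftrightarrow x$ and $v\leftrightarrow y$ can remain. Continue with the sets $\{s,u\}$, where $u$ runs through either $vxvyvxy$ or $vyvxvxy$.

Each of these steps adds a multiple of $Q(u,\cdot)-\delta_u$ to row $s$. In both orders, the multipliers for $u=v$ sum to
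$$c=Q(s,v)\,\bigl(1+Q(v,x)Q(x,v)\bigr)\bigl(1+Q(v,y)Q(y,v)\bigr),$$
and those for $x$ and $y$ sum to $c\,Q(v,x)$ and $c\,Q(v,y)$. So the two sequences form a law. Yet they reduce the word $svxvxvyv$ to $s$ and to $sv$, respectively.

A Markov reward model adds real rewards to the transitions. Its path abstraction [8, Def. 14] gives each new transition the conditional expected reward of the paths it replaces. The following extends [8, Thm. 4] from monotonic absorption to every law.

**Corollary 1.** *If $\sigma\equiv\tau$, then abstracting any Markov reward model along $\sigma$ and along $\tau$ gives the same probability and reward to every path from the initial state. If $\tau=(K)$, the two resulting models are equal.*

*Proof (sketch).* Evaluate the series of Lemma 3 in the expectation semiring. See App. A.

## 4 DTMC Model Checking by Small Abstractions

*Shortest sequences.* For $2\le k\le n=|K|$, let $f(n,k)$ be the least length of a sequence $\sigma$ of sets with at most $k$ states such that $M-\sigma=M-K$ for all $M$. By Theorem 2, this number does not depend on $S$.

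**Theorem 4.** *Let $m=\lceil n/\lfloor k/2\rfloor\rceil$. Then*
$$\frac{n(3n-k-2)}{2k(k-1)}\;\le\; f(n,k)\;\le\;\Bigl\lceil\frac{3m^2}{4}\Bigr\rceil-m .$$
*In particular, $f(n,2)=\lceil 3n^2/4\rceil-n$ and $f(n,k)=\Theta(n^2/k^2)$.*

*Proof (sketch).* Every pair of states must occur in some set, and the pairs that occur only once form few triangles. For the upper bound, we make two halves of $K$ acyclic, remove all transitions between them, and then finish each half. See App. C.

Eliminating one state after another and substituting back takes $(n-1)^2$ steps over pairs. The optimal order thus saves about a quarter of these steps.

*Counterexample refinement.* A sequence may treat every pair infinitely often and never satisfy (A2). For example, start from the complete digraph on $K=[4]$ and cycle through the three perfect matchings. After each matching, the transitions inside $K$ form a complete bipartite digraph. Such sequences still approximate reachability probabilities quickly.

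Call a segment $(S_{i+1},\dots,S_j)$ a *round* if each transition of $T_i$ inside $K$ is inside one of its sets. If $|K|\ge2$, any segment that covers all pairs of $K$ is a round.

**Theorem 5.** *Let $a\in K$ and $g\notin K$. Let $\sigma$ be a sequence of subsets of $K$ that begins with $r$ consecutive rounds. Then*
$$0\le \mathbf P(aK^*g)-T\langle\sigma\rangle(a,g)\le\sum_{j\ge 2^r}\mathbf P(aK^jg).$$
*For every $r$, there are $M$ and $\sigma$ for which the upper bound is positive and attained.*

*Proof (sketch).* Each round doubles a lower bound on the length of the paths represented by transitions inside $K$. See App. C.

The states of $K$ from which $g$ can be reached within $K$ form a transient set. So the error is $O(\gamma^{2^r})$, with $\gamma<1$ and the implied constant depending only on $M$ and $K$. If $K$ is the set of non-absorbing states, then $\mathbf P(aK^*g)$ is the probability of reaching $g$. Every violated upper bound on this probability is therefore witnessed by the single transition $(a,g)$ after finitely many rounds, without a global step.

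## 5 Conclusion and Future Work

Whether a sequence of path abstractions has the effect of a single set on all chains is a question about digraphs. Whether it has the effect of another sequence is equivalent to arithmetic circuit identity testing. For pairs, we have found the exact cost of avoiding the global step.

Three questions remain open. For $k\ge3$, the bounds of Theorem 4 differ by a constant factor. The reduction of Theorem 3 uses a growing state space, so the complexity for fixed $S$ may be lower. Finally, for two arbitrary sequences we have not classified literal equality, which also compares the rows of unreachable states.

## A Proofs of Results of Sec. 3

*Proof (of Lemma 2).* The claim is clear for the empty sequence. Suppose it holds for $\sigma$, let $N$ be the matrix of $M-\sigma$, and consider one more set $A$. Paths starting outside $D$ stay outside $D$, and they have the same probability under $N$ and $T\langle\sigma\rangle$. Hence $N\langle A\rangle$ and $T\langle\sigma,A\rangle$ agree on the rows outside $D$, and these rows have no transition into $D$. The rows of $N\langle A\rangle$ in $D$ are zero.

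The newly cleared states differ from $a$. In $N\langle A\rangle$, they have no incoming transition from outside $A$ by definition, and none from $A$ by Lemma 1. ∎

*Proof (of Lemma 3).* By Lemma 2, $M-\sigma$ and $(T\langle\sigma\rangle,a)$ agree on all paths from $a$. Letting $a$ range over $S$ shows that (i) and (ii) are equivalent.

The entries of $X\langle\sigma\rangle$ have coefficients in $\mathbb N$ and no constant term. Nonnegative sums can be rearranged, so their value at a substochastic $T$ is $T\langle\sigma\rangle$. Thus (iii) implies (ii). The series converge at the matrix with all entries $1/|S|$, and hence in a neighbourhood of zero. The substochastic matrices contain a nonempty open subset of this neighbourhood, so (ii) implies (iii). ∎

*Proof (of Theorem 2).*

**Part 1.** Formula (1) depends on $A$ only through $T|_A$. So (A1) gives $T_i=T_{i-1}\langle S_i\cap K\rangle$ for all $i$, and Theorem 1 gives $T_t\langle K\rangle=T\langle K\rangle$. By (A2), $T_t\langle K\rangle=T_t$.

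**Part 2.** Suppose $T_t=T\langle K\rangle$. Then (A2) holds, and (A1) is trivial if all $S_i\subseteq K$.

Now let $U=K\cup S_1\cup\dots\cup S_t$ be transient. Passing to the submatrix on $U$ commutes with abstraction over subsets of $U$ and does not affect (A1). So assume $S=U$.

If $\mathbf 1-T_{i-1}$ is invertible, then $T_{i-1}$ has spectral radius below $1$ by the Perron–Frobenius theorem. So does $T_{i-1}|_{S_i}$. Thus $N_i=\sum_j(T_{i-1}|_{S_i})^j$ is the inverse of $\mathbf 1-T_{i-1}|_{S_i}$, and (1) gives
$$\mathbf 1-T_i=N_i(\mathbf 1-T_{i-1}).$$
By induction, all $\mathbf 1-T_i$ are invertible. Likewise, $\mathbf 1-T\langle K\rangle=N(\mathbf 1-T)$ with $N=\sum_j(T|_K)^j$. Cancelling $\mathbf 1-T$ yields $N_t\cdots N_1=N$.

Entrywise, $N_i\ge\mathbf 1+T_{i-1}|_{S_i}$ for every $i$. Hence $T_{i-1}|_{S_i}\le N-\mathbf 1$. The right-hand side vanishes outside $K\times K$, which proves (A1).

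**Part 3.** Clearly (i) implies (ii).

Assume (ii), and apply part 2 to the matrix with all entries $1/(2|S|)$. This gives (A1) and (A2) for the complete digraph. The self-loop of a state survives until the first set containing that state. So (A1) forces all $S_i\subseteq K$, and (iii) holds.

Assume (iii), and let $M=(T,a)$. By monotonicity, (A2) holds for $T$, so $T_t=T\langle K\rangle$. By Lemma 2, it remains to show that the cleared states are exactly those of $K_0^M$. Rows outside $K$ never change. Hence a state of $K\setminus K_0^M$, which is $a$ or has a predecessor outside $K$, is never cleared.

Let $s\in K_0^M$. Some set of $\sigma$ contains $s$, because the self-loop of $s$ in the complete digraph is removed. Let $S_i$ be the last such set. A transition $(u,s)$ of $T_{i-1}$ with $u\notin S_i$ would survive to $T_t$. For $u\in K$ this contradicts (A2), and for $u\notin K$ it contradicts $s\in K_0^M$. So there is no such transition, and step $i$ clears $s$. ∎

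*Proof (of Corollary 1).* Let $W(u,v)$ be $T(u,v)$ times the reward of $(u,v)$. Abstraction is linear in $W$, so we may assume $W\ge0$. Consider the commutative semiring of expressions $\alpha+\beta\epsilon$ with $\alpha,\beta\in[0,\infty]$, where $\epsilon^2=0$ and $0\cdot\infty=0$. The product of the entries of $T+\epsilon W$ along a path is its probability plus $\epsilon$ times its probability-weighted reward.

Hence, before clearing, abstraction of the reward model over $A$ is the map $T+\epsilon W\mapsto(T+\epsilon W)\langle A\rangle$. Countable sums in this semiring can be rearranged, so $(T+\epsilon W)\langle\sigma\rangle$ is the value of $X\langle\sigma\rangle$ at $T+\epsilon W$. By Lemma 3, it equals $(T+\epsilon W)\langle\tau\rangle$.

As in Lemma 2, clearing does not affect paths from the initial state. If $\tau=(K)$, both sequences clear the same states by the preceding proof. ∎

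## B Proof of Theorem 3

**Reduction to ACIT.** Let $Y$ be a matrix of power series without constant terms. Then $Y\langle A\rangle=(\mathbf 1-Y|_A)^{-1}(Y-Y|_A)$. Gauss–Jordan elimination with diagonal pivots computes this in $O(|S|^3)$ operations, since every pivot has constant term $1$.

Store each intermediate value as a numerator and a nonzero denominator. This gives division-free circuits of polynomial size for fractions $F_{uv}/G_{uv}$ and $F'_{uv}/G'_{uv}$ equal to the entries of $X\langle\sigma\rangle$ and $X\langle\tau\rangle$. By Lemma 3, $\sigma\equiv\tau$ holds if and only if
$$\sum_{u,v}(F_{uv}G'_{uv}-F'_{uv}G_{uv})^2$$
is the zero polynomial.

For hardness, we reduce from EquSLP in five steps.

**Step 1: Ratio programs.** Write each value of the given circuit as a difference of two positive integers, starting from $0=1-1$ and $1=(1+1)-1$. This yields positive integers $p,q$, computed from $1$ by $+$ and $\times$, such that the output is zero if and only if $p=q$.

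A *ratio program* has instructions $g=1,\dots,m$. Instruction $g$ lists earlier instructions $j_1,\dots,j_l$, with $l\le2$, and nonempty sets $J_{d,i}\subseteq\{1,2\}$ for $d\in\{1,2\}$ and $i\in[l]$. It defines the positive integers
$$y_{g,d}=\prod_{i=1}^{l}\;\sum_{c\in J_{d,i}}y_{j_i,c}\qquad(d=1,2),$$
and its *value* is $y_{g,1}/y_{g,2}$.

An instruction with $l=0$ has value $1$. From values $\alpha$ and $\beta$, one instruction with singleton sets gives $\alpha\beta$ or $\alpha/\beta$. One with $l=1$, $J_{1,1}=\{1,2\}$ and $J_{2,1}=\{2\}$ gives $\alpha+1$. Since $\alpha+\beta=(\alpha/\beta+1)\beta$, we obtain a ratio program of linear size whose last value is $p/q$. It remains to test whether $y_{m,1}=y_{m,2}$.

**Step 2: Imposing a digraph.** Let $H=(V,E)$ consist of a state $h$ and the cycles
$$h\to(g,c,1)\to(g,c,2)\to(g,c,3)\to(g,c,4)\to h\qquad(g\in[m],\ c\in\{0,1,2\}).$$
Let $S=V\uplus V'\uplus\{b_1,b_2\}$, where $V'=\{v'\mid v\in V\}$ is a copy of $V$. Let $\rho$ consist of the following sets, in this order:

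- (a) $V\cup V'$;
- (b) $V'\cup\{b_1\}$;
- (c) $\{v'\}\cup(V\setminus\{v\})$ for each $v\in V$;
- (d) $V\cup\{b_2\}$;
- (e) $\{u\}\cup\{v'\mid(u,v)\in E\}$ for each $u\in V$.

Fix any substochastic $T$ and put $Q=T\langle\rho\rangle$. We claim that *every transition of $Q$ inside $V$ belongs to $E$, and all of $E$ occurs if $T$ is positive.*

After (a), there is no transition inside $V\cup V'$. Step (b) leaves the rows of $V$ unchanged and leaves no transition inside $V'$. The steps (c) also leave the rows of $V$ unchanged. After them, the only possible successor of $v'$ in $V\cup V'$ is $v$. Step (d) leaves the rows of $V'$ unchanged and leaves no transition inside $V$. Since $H$ has no self-loops, the step of (e) for $u$ changes only row $u$. The successors in $V$ that it creates are successors of $u$ in $H$.

Let $T$ be positive. The transitions $(v',b_1)$ and $(b_1,v)$ survive (a), so (b) creates $(v',v)$, which is inside no later set. The transitions $(u,b_2)$ and $(b_2,v')$ survive (a)–(c), so (d) creates $(u,v')$. Thus (e) creates every $(u,v)\in E$, and no set of (e) removes it. This proves the claim.

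All remaining sets will be subsets of $V$. We write $Q[x]$ for the probability of a word $x$ under $Q$.

**Step 3: Pushes and routes.** Let $Y$ be the current matrix, and fix a state $e$ with row $r$. Call a set $U\not\ni e$ *pushable* if every transition inside $U\cup\{e\}$ leads from $e$ to $U$. To *push* $U$ is to abstract over $U\cup\{e\}$. This changes only row $e$, by
$$r\;\longmapsto\; r+\sum_{u\in U}r(u)\bigl(Y(u,\cdot)-\delta_u\bigr).\tag{2}$$
It creates no self-loop at $e$, so pushable sets stay pushable.

A *route* is a list $U_0,\dots,U_L$ of pushable sets such that, for each $i\in[L]$, the sets $U_{i-1}$ and $U_i$ are disjoint and no transition leads from $U_i$ to $U_{i-1}$. To *run* it, for $i=1,\dots,L$, we push $U_i$ and then $U_{i-1}$.

The first of these two pushes sets $r(U_i)$ to zero and preserves $r(U_{i-1})$. The second then sets $r(U_i)$ to $r(U_{i-1})\,Y(U_{i-1},U_i)$. Running a route therefore has two properties.

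- **(R1)** The final $r(U_L)$ is the initial $r(U_0)$ times $Y(U_0,U_1)\cdots Y(U_{L-1},U_L)$.
- **(R2)** The entry $r(s)$ is unchanged if $s$ neither belongs to a set of the route nor has a predecessor in one.

**Step 4: Simulating the program.** Put $e_g=(g,0,4)$ and $(j,J,i)=\{(j,c,i)\mid c\in J\}$. We omit braces around singletons. Let $\mathrm{call}(j,J)$ be the list
$$(j,0,1),\ (j,0,2),\ (j,0,3),\ e_j,\ (j,J,2),\ (j,J,3),\ (j,J,4),\ h .$$
For $g=1,\dots,m$, *phase $g$* takes $e=e_g$ and runs three routes. Route $0$ is
$$h,\ (g,\{1,2\},1),\ (g,\{1,2\},2),\ (g,\{1,2\},3),\ (g,\{1,2\},4).$$
For $d=1$ and then $d=2$, route $d$ is
$$(g,3-d,4),\ h,\ \mathrm{call}(j_1,J_{d,1}),\dots,\mathrm{call}(j_l,J_{d,l}),\ (g,d,1),\ (g,d,2),$$
where $j_i$ and $J_{d,i}$ come from instruction $g$. Let $\pi$ be the sequence of all abstractions in all phases.

We first check that these lists are routes. Define
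$$Z_g=\{(g,0,i)\mid i\ge2\}\cup\{(g',c,i)\mid g'>g,\ i\ge2\}.$$
We show by induction that phase $g$ changes only row $e_g$, and that this row never has a transition into $Z_g$. Initially, its only possible successor in $V$ is $h$.

No state in the three lists has a transition into $Z_g$. For the states $e_j$ with $j<g$, this follows from $Z_g\subseteq Z_j$. For the others it follows from the shape of $H$, as their rows are still those of $Q$. In particular, none has a transition to $e_g\in Z_g$.

No listed set has a transition inside it, since $H$ has no such edge and $e_j\in Z_j$. No transition leads from a listed set to the preceding one, since $H$ has no such edge and $(j,0,3)\in Z_j$. So the lists are routes, and (2) preserves the asserted property of row $e_g$.

Next we compute the result. Let $r_g$ be row $e_g$ after phase $g$. Let $z_{g,c}$ be the $Q$-probability of the cycle with indices $g,c$, and put
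$$\lambda_g=Q[h\,(g,0,1)(g,0,2)(g,0,3)(g,0,4)],\qquad w_{g,d}=r_g(g,d,2)\;Q[(g,d,2)(g,d,3)(g,d,4)\,h].$$
In the product of (R1), a list $\mathrm{call}(j,J)$ following $h$ contributes the factor $\lambda_j\sum_{c\in J}w_{j,c}$. After route $0$, the entry of row $e_g$ at $(g,c,4)$, for $c\in\{1,2\}$, is
$$Q(e_g,h)\;Q[h\,(g,c,1)(g,c,2)(g,c,3)(g,c,4)].$$

The states $(g,1,4)$ and $(g,1,2)$ lie in $Z_j$ for every $j<g$, so no $e_j$ with $j<g$ is a predecessor of either. Route $1$ contains neither $(g,1,4)$ nor $(g,1,3)$. By (R2), it preserves the entry at $(g,1,4)$, where route $2$ starts. Similarly, route $2$ preserves the entry at $(g,1,2)$, where route $1$ ends. So (R1) gives, for both $d$,
$$w_{g,d}=Q(e_g,h)\,z_{g,1}z_{g,2}\prod_{i=1}^{l}\Bigl(\lambda_{j_i}\sum_{c\in J_{d,i}}w_{j_i,c}\Bigr).$$
Here each of the two routes accounts for both cycles, which makes the prefactor independent of $d$. By induction on $g$,
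$$w_{g,d}=\omega_g\,y_{g,d},\qquad\text{where }\ \omega_g=Q(e_g,h)\,z_{g,1}z_{g,2}\prod_{i=1}^l\lambda_{j_i}\omega_{j_i}.\tag{3}$$
If $T$ is positive, then $\omega_g>0$ by Step 2.

**Step 5: The comparison.** Let $R=T\langle\rho,\pi\rangle$, $e=e_m$, $u_i=(m,1,i)$ and $v_i=(m,2,i)$. Put
$$A=\{u_2,u_3,v_2,v_3\},\qquad B=\{u_3,u_4,v_3,v_4\},\qquad C=A\cup B\cup\{e\},$$
$$\zeta=\bigl(B,\ \{e,u_2,v_2\},\ \{e,u_3,v_4\},\ \{e,h\},\ C\bigr).$$
The reduction outputs $\sigma=(\rho,\pi,A,\zeta)$ and $\tau=(\rho,\pi,\zeta)$.

Consider the transitions inside $V$ just after $B$. In both sequences, $u_3$ and $u_4$ lead only to $h$, with probabilities $Q[u_3u_4h]$ and $Q[u_4h]$. In $\tau$, the state $u_2$ leads only to $u_3$, with probability $Q[u_2u_3]$. In $\sigma$, it leads only to $u_4$, with probability $Q[u_2u_3u_4]$. The same statements hold for the $v_i$. Row $e$ is still $r_m$.

The next two steps push $\{u_2,v_2\}$ and $\{u_3,v_4\}$. Call the resulting matrix $R'$, and put
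$$\mu=r_m(h)+r_m(u_3)\,Q[u_3u_4h]+r_m(v_4)\,Q[v_4h].$$
By (2), $R'(e,h)$ equals $\mu+w_{m,1}$ in $\tau$ and $\mu+w_{m,2}$ in $\sigma$. All sets used since $R$ lie in $C$, so in both cases $R'\langle C\rangle=R\langle C\rangle$ by Theorem 1.

Pushing $h$ adds $R'(e,h)\,\Delta$ to row $e$, where $\Delta=Q(h,\cdot)-\delta_h$. The vector $\Delta$ vanishes on $C$, and no state of $C$ has a transition to $e$. By (1), the final matrix is therefore $R\langle C\rangle$ with $R'(e,h)\,\Delta$ added to row $e$.

Since $\Delta(h)=-1$, we conclude from (3) that
$$T\langle\sigma\rangle=T\langle\tau\rangle\iff\omega_m\,y_{m,1}=\omega_m\,y_{m,2}.$$
If $p=q$, this holds for every $T$, and $\sigma\equiv\tau$ by Lemma 3. If $p\ne q$, it fails for every positive $T$, including the matrix with all entries $1/|S|$. The construction takes polynomial time, which completes the proof. ∎

## C Proofs of Results of Sec. 4

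*Proof (of Theorem 4).* By Theorem 2, we may consider subsets of $K$ only, start from the complete digraph, and ask for (A2).

**Lower bound.** Let $(S_1,\dots,S_t)$ satisfy (A2), with all $|S_i|\le k$. Every pair of distinct states of $K$ lies in some $S_i$, since otherwise its transitions survive. Let $E$ be the set of pairs that lie in exactly one $S_i$.

We claim that every triangle of the graph $(K,E)$ lies in a single $S_i$. Otherwise, its three pairs are covered at distinct times. Name its vertices so that $\{u,v\}$ is covered first, then $\{v,w\}$ at time $j$, and then $\{u,w\}$. Both $(v,w)$ and $(w,u)$ are transitions of $T_{j-1}$, and $u\notin S_j$. By Lemma 1, $(v,u)$ is a transition of $T_j$. No later set contains both $u$ and $v$, contradicting (A2).

Thus the ends of an edge $\{u,v\}\in E$ have at most $k-2$ common neighbours, and $\deg u+\deg v\le n+k-2$. Summing over $E$ and applying Cauchy–Schwarz gives
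$$\frac{4|E|^2}{n}\le\sum_{u\in K}(\deg u)^2\le(n+k-2)\,|E|.$$
Hence $|E|\le n(n+k-2)/4$. All other pairs are covered at least twice, so
$$t\binom k2\ge 2\binom n2-|E|\ge\frac{n(3n-k-2)}4 .$$

**Upper bound.** Partition $K$ into $m\ge2$ groups of at most $\lfloor k/2\rfloor$ states. Call them $A_1,\dots,A_p$ and $B_1,\dots,B_q$, with $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Define three sequences, each in lexicographic order of $(i,j)$:

- $\alpha$ lists the sets $A_i\cup A_j$ with $i<j$;
- $\beta$ lists the sets $B_i\cup B_j$ with $i<j$;
- $\chi$ lists all sets $A_i\cup B_j$.

The sequence $(\alpha,\beta,\chi,\alpha,\beta)$ has length
$$p(p-1)+q(q-1)+pq=m^2-m-pq=\lceil3m^2/4\rceil-m.$$
We verify (A2), considering only transitions inside $K$. We write $A_{<i}$ for $A_1\cup\dots\cup A_{i-1}$, and use similar notation for other ranges.

*The first $\alpha,\beta$.* Step $(i,j)$ of $\alpha$ removes the transitions from $A_j$ to $A_i$. By induction, neither $A_i$ nor $A_j$ has a transition into $A_{<i}$ just before this step. By Lemma 1, this remains so. Hence no transition from a group to an earlier group reappears once removed. After $\alpha$, no $A_j$ has a transition into $A_{<j}$. The sequence $\beta$ achieves the same for the $B_j$ and leaves the rows of the $A_i$ unchanged.

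*The sequence $\chi$.* We claim that just after step $(i,j)$, neither $A_i$ nor $B_j$ has a transition into $A_{\le i}\cup B_{\le j}$. Just before it, $A_i$ has no transition into $A_{<i}\cup B_{<j}$. For $j=1$, this follows from the previous paragraph. For $j>1$, it follows from step $(i,j-1)$, the latest step involving $A_i$. The same holds for $B_j$, using step $(i-1,j)$ if $i>1$. Step $(i,j)$ preserves these absences and removes all transitions inside $A_i\cup B_j$, which proves the claim. After $\chi$, therefore, $A_i$ leads only into $A_{>i}$, and $B_j$ only into $B_{>j}$.

*The second $\alpha,\beta$.* By induction, just before step $(i,j)$ of $\alpha$, the group $A_i$ leads only into $A_{\ge j}$, and $A_j$ only into $A_{>j}$. The step leaves the rows of $A_j$ unchanged and makes $A_i$ lead only into $A_{>j}$. After step $(i,p)$, no transition from $A_i$ remains, and $A_p$ had none to begin with. The same argument applies to $\beta$. This proves (A2).

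For $k=2$, the two bounds agree after rounding up. In general, the lower bound is at least $n^2/k^2$, and $m\le4n/k$. ∎

*Proof (of Theorem 5).* Replace $T$ by $\theta T$. The entries of all intermediate matrices become power series in $\theta$ with nonnegative coefficients, and the digraphs are unchanged. The *order* of such a series is its least exponent with nonzero coefficient, or $\infty$ for the zero series. Initially, all entries in $K\times K$ have order at least $1$.

Suppose they have order at least $\ell$ at the start of a round. By (1), a step either sets such an entry to zero or adds to it products of at least two such entries. So all orders remain at least $\ell$, and an entry that has once been zero has order at least $2\ell$ from then on. Every entry in $K\times K$ is zero at some moment of the round. Consequently, all entries of $Y(K)$, where $Y=(\theta T)\langle\sigma\rangle$, have order at least $2^r$.

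By Theorem 1, $(\theta T)\langle K\rangle=Y\langle K\rangle$ for $0\le\theta\le1$. Splitting off the first transition gives
$$\sum_{j\ge0}\mathbf P(aK^jg)\,\theta^{j+1}=Y(a,g)+\sum_{u\in K}Y(a,u)\;Y\langle K\rangle(u,g).$$
The last sum has order at least $2^r+1$. Its coefficients are nonnegative and at most those of the left-hand side. Setting $\theta=1$ proves both inequalities.

For sharpness, take the path $a=s_0\to s_1\to\dots\to s_N\to g$ with all probabilities $1$, where $N=2^r$ and $K=\{s_0,\dots,s_N\}$. In each round, go through $i=0,\dots,N$ and abstract over $s_i$ together with its current successor, provided that successor lies in $K$. After $r$ rounds, the only successor of $a$ is $s_{2^r}$. The error and its upper bound are then both $1$. ∎
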